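# The Worst-Case Convergence Rate of Greedy Sequential Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum cluster size strategy of Marchand, Golea and Ruján builds a two layer Perceptron by repeatedly cutting off the largest possible fraction of one class. We ask how many hidden units it builds, when the maximization is exact, on $M$ patterns of $n$ bits for which $h$ sequential units suffice. For $h\ge2$ we prove that it builds at most $1+2h(nM)^{1-1/(h-1)}\ln M$. For every fixed $h\ge3$ the exponent $1-1/(h-1)$ is attained by training sets with $n=O(\log M)$, and no other rule for choosing between the largest clusters of the two classes can lower it. Comparing clusters by size instead of by fraction raises the exponent to exactly $1-1/h$. We also give an explicit Boolean function with three hidden units on whose complete truth table the strategy builds $2^{\Omega(n)}$ units.

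## 1 Introduction

A growth algorithm is useful only if the network it builds is much smaller than a table of its examples. In the sequential learning of Marchand, Golea and Ruján [1], each new hidden unit removes a cluster of patterns with a common target, and any such procedure converges. To keep the network small, they search for the largest cluster of each class and remove the one that forms the greater fraction of its class. They obtained two units on the complete mirror symmetry function, but sometimes more on parts of it. How far from the best sequential network can this strategy end? And can it fail badly when the whole function is given?

Sequential networks are decision lists [2] whose tests are half-spaces. Later work has given exponential lower bounds on their size for explicit functions [3, 4], and bounds on their generalization error [5]. Those results concern the networks rather than the algorithm that builds them. The closest work on the algorithm is that of Marchand and Golea [6], who treat intersections of half-spaces as a covering problem. When only one class is removed, the classical analysis of greedy covering [7] loses just a logarithmic factor. This analysis breaks down when the targets alternate, since a few patterns of one class can shield a large cluster of the other. For decision lists of Boolean variables, there are different algorithms that handle a bounded number of alternations [8], and the shortest list is hard to approximate [9]. We know of no earlier bound, upper or lower, for the strategy of [1] with alternating targets, apart from the trivial ones.

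We obtain three results. First, on binary inputs a small set has limited power to shield, and the strategy builds at most about $(nM)^{1-1/(h-1)}$ units. Second, this exponent is exact. The corresponding exponent for comparison by size is $1-1/h$, so dividing by the size of the class, as in [1], is worth precisely one hidden unit. Third, on complete truth tables the worst case jumps from $O(n)$ units when $h=2$ to $2^{\Omega(n)}$ when $h=3$.

Our results concern the strategy itself, with largest clusters actually found and ties broken arbitrarily. We do not analyse the Perceptron heuristic used in [1] to search for these clusters.

## 2 The convergence rate theorem

Consider $M$ distinct patterns in $\{0,1\}^n$, each with a target $\pm1$. A *half-space* is a subset of the cube defined by an inequality $w\cdot x\ge\theta$. Its complement is again a half-space. So is its intersection with a subcube, because a large penalty can be attached to each wrong bit.

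A *sequential network* with $h$ units consists of half-spaces $H_1,\dots,H_h$ with signs $s_1,\dots,s_h$. A pattern is *captured* by the first unit $j$ whose half-space contains it, and the output is then $s_j$. If no unit captures it, the output is $-s_h$. By [1], this function is computed by a two layer Perceptron with $h$ hidden units. The network *realizes* a training set if it gives every pattern its target.

The *working set* $W$ is initially the whole training set. A *cluster* of sign $\sigma$ is a nonempty set $H\cap W$, with $H$ a half-space, all of whose patterns have target $\sigma$. Let $N^\sigma$ be the number of patterns of target $\sigma$ in $W$, and let $M^\sigma$ be the largest size of a cluster of that sign. A single vertex is a half-space, so $M^\sigma\ge1$ whenever $N^\sigma\ge1$.

A *greedy procedure* chooses a sign, removes a largest cluster of that sign at the cost of one hidden unit, and repeats until only one class remains. The *density rule* of [1] chooses the sign with the larger $M^\sigma/N^\sigma$. The *size rule* chooses the sign with the larger $M^\sigma$.

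**Theorem 1. If a sequential network with $h\ge2$ units realizes the training set, then the numbers of units built by the two rules satisfy**

$$T_{\rm density}\le 1+2h\,(nM)^{1-1/(h-1)}\ln M, \tag{1}$$

$$T_{\rm size}\le 1+(h+1)\,(nM)^{1-1/h}\ln M. \tag{2}$$

As in [3, 4], the idea is that a short list must have a large piece of constant output. Here the piece must be a cluster, and it must exist in every working set. The following observation supplies it.

**Lemma 1.** *A half-space containing $b$ patterns of $W$ of target $-\sigma$ contains at most $M^\sigma\max(1,nb)$ patterns of $W$ of target $\sigma$.*

*Proof.* This is clear for $b=0$. Otherwise, group the patterns of target $\sigma$ in the half-space by their shortest prefix that is shared with none of the $b$ patterns. Such a prefix is obtained from a prefix of one of the $b$ patterns by flipping its last bit, so there are at most $nb$ groups. Each group is the part of $W$ in the intersection of the half-space with a subcube, and is therefore a cluster. ∎

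*Proof of Theorem 1.* Replacing $(H_h,s_h)$ by the complementary half-space with the opposite sign does not change the output. We may thus assume $s_h=s_{h-1}$, so that the units form at most $h-1$ runs of equal sign.

Take a working set containing both classes, and put $q=\max(M^+,M^-)$. Let $b_k$ be the number of its patterns captured in the first $k$ runs, with $b_0=0$. If a unit belongs to run $k$, every pattern of opposite target in its half-space was captured in an earlier run. Applying Lemma 1 to each unit of the first $k$ runs gives $b_k\le hq\max(1,nb_{k-1})$. Hence

$$\max(1,nb_k)\le(hnq)^k. \tag{3}$$

Let $\delta=\max_\sigma M^\sigma/N^\sigma$, so that $q\le\delta M$. Every pattern of target $\sigma=s_h$ is captured by some unit. Lemma 1 and eq. (3) give

$$N^\sigma\le hM^\sigma(hnq)^{h-2}\le h\delta N^\sigma(hn\delta M)^{h-2}.$$

It follows that $\delta\ge\delta_0=h^{-1}(nM)^{-(h-2)/(h-1)}$. Each step of the density rule therefore multiplies $N^+N^-$ by at most $1-\delta_0$. This product starts below $M^2$ and is at least 1 before the last step, which proves (1).

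For the size rule, append the whole cube as a unit of sign $-s_h$. Now $h+1$ units, in at most $h$ runs, capture every pattern. The derivation of (3) gives $n|W|\le((h+1)nq)^h$. Each step thus removes a fraction at least $(h+1)^{-1}(nM)^{-(1-1/h)}$ of $W$, which proves (2). ∎

## 3 A particular family of training sets

Both exponents of Theorem 1 are exact.

**Theorem 2. Fix $h$. In each of the following cases there are arbitrarily large training sets, with $n=O(\log M)$ and realized by $h$ sequential units, having the stated property.**

**(a) If $h\ge3$, every greedy procedure builds at least $M^{1-1/(h-1)-o(1)}$ units, however it chooses the signs.**

**(b) If $h\ge2$, the size rule builds at least $M^{1-1/h-o(1)}$ units.**

The implied constants depend on $h$. The training sets contain two kinds of patterns. The *guards* form levels of alternating target, each of which breaks the next into small clusters. The *lures* come in many separate clumps. We arrange that a clump is larger than any cluster containing a guard or meeting two clumps. A greedy procedure then removes the clumps one at a time and leaves all the guards in place.

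**The target function.** Set $R_h=h$, $R_{k-1}=2R_k+3$ and $R=R_1$. Let $D$ be an integer tending to infinity, and put $\tau=D^3$ and $m=32R\tau$. All estimates below are for sufficiently large $D$.

A pattern consists of an *address* of $\tau$ bits and $h$ *blocks* of $2m$ bits, so $n=\tau+2hm$. Let $u_j(x)$ be the number of ones in block $j$, minus $m$. Unit $j$ of the target network is the half-space $u_j>0$, with sign $\sigma_j=(-1)^j$. Write $f(u)$ for the output, and define, for $1\le k\le h$,

$$U_k=\{u\in\mathbb Z^h:\ \|u\|_\infty\le R_k,\ \ u_j\le-k\text{ for }j<k,\ \ f(u)=\sigma_k\}.$$

This set contains $(-k,\dots,-k,1,0,\dots,0)$, with the 1 in position $k$. Let $\Omega_k=\{x:u(x)\in U_k\}$ and $\Omega=\bigcup_k\Omega_k$.

**Lemma 2.** *Let $k\ge2$ and $u\in U_k$. Every real vector $v$ with $\|v-u\|_\infty\le1$ lies in the convex hull of $U_{k-1}$.*

*Proof.* By convexity it suffices to treat integer $v$. This is the midpoint of

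$$v^\pm=v\pm(R_k+2)(e_{k-1}+e_k-e_{k+1}),$$

where the $e_j$ are unit vectors and $e_{h+1}=0$. Both points have norm at most $R_{k-1}$, and their coordinates $j<k-1$ are at most $-(k-1)$. The first positive coordinate of $v^+$ is number $k-1$. That of $v^-$ is number $k+1$, or there is none if $k=h$. Both outputs equal $\sigma_{k-1}$. ∎

Let $\mu$ be the uniform probability on the cube, and put

$$A=2^\tau,\qquad L=(n+1)^{2n/D}.$$

Then $L=A^{o(1)}$, while $L$ exceeds every fixed power of $n$. A Hamming ball of radius at most $2n/D$ contains at most $L$ points.

Call $x$ *generic for* $y$ if every block has at least $m/4$ positions where $(x,y)$ reads $(0,1)$, and at least $m/4$ where it reads $(1,0)$. A pattern $y\in\Omega$ has at least $m-R$ zeros and $m-R$ ones in each block. By Hoeffding's inequality [10], the patterns not generic for it have measure at most $A^{-2}$.

**Lemma 3.** *Let a half-space $H$ contain $x\in\Omega_k$, with $k\ge2$, and $y\in\Omega$. Suppose that $x$ is generic for $y$ and that their addresses are at distance $d$. For every integer $i$ with $1\le i\le d/D$, there is a pattern $z\in H\cap\Omega_{k-1}$, within distance $2n/D$ of $x$, whose address is at distance exactly $i$ from that of $x$.*

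*Proof.* Put $\lambda=i/d$, so that $1/\tau\le\lambda\le1/D$. The vector $u(x)+\lambda(u(y)-u(x))$ is within $2R/D\le1$ of $u(x)$. By Lemma 2 it is the mean of a random vector $u(x)+\Delta$ with values in $U_{k-1}$. Note that $|\Delta_j|\le2R$.

Let block $j$ have $P_j$ positions of type $(0,1)$ and $Q_j$ of type $(1,0)$. Then $\mathbb E\Delta_j=\lambda(P_j-Q_j)$. Round $\lambda Q_j$ at random to an adjacent integer $\alpha_j$, preserving its mean. Obtain $z$ from $x$ by flipping uniformly chosen sets of

- $\alpha_j$ positions of type $(1,0)$ in each block $j$,
- $\alpha_j+\Delta_j$ positions of type $(0,1)$ in each block $j$,
- $i$ of the $d$ differing address bits.

This is possible, because $2R\le\lfloor m/(4\tau)\rfloor\le\alpha_j\le Q_j$ and $\alpha_j+\Delta_j\le2m/D+1+2R\le m/4$.

Every outcome has $u(z)=u(x)+\Delta\in U_{k-1}$. The number of flips is at most $\tau/D+h(4m/D+2+2R)\le2n/D$. Each bit on which $x$ and $y$ differ is flipped with probability $\lambda$, so $\mathbb Ez=(1-\lambda)x+\lambda y$. This mean satisfies the inequality defining $H$. Hence some outcome does too. ∎

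**Guards and lures.** Take a maximal set of addresses at mutual distances greater than $10D$. It has at least $A/(n+1)^{10D}$ elements, so it contains disjoint sets $C^+,C^-$ of a common size $K\ge A/L$. Call their elements *codewords*. Define two zones in each $\Omega_k$:

- $\Gamma_k$ consists of the patterns whose address is not a codeword and is at distance at least $D$ from $C^{\sigma_k}$;
- $\Lambda_k$ consists of the patterns whose address lies in $C^{\sigma_k}$.

**Lemma 4.** *For every half-space $H$ and $2\le k\le h$,*

$$\mu(H\cap\Gamma_k)\le L\,\mu(H\cap\Gamma_{k-1})+2L/A. \tag{4}$$

*If $H$ contains a point of some $\Gamma_j$ with $\sigma_j=\sigma_k$, or two points of $\Lambda_k$ with different addresses, then also*

$$\mu(H\cap\Lambda_k)\le L\,\mu(H\cap\Gamma_{k-1})+2/A^2. \tag{5}$$

*Proof.* For (4), we may fix a point $y\in H\cap\Gamma_k$. Discard the $x\in H\cap\Gamma_k$ that are not generic for $y$, or whose address is within $3D^2$ of that of $y$. Since $3D^2\le2n/D$, these have measure at most $2L/A$.

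Apply Lemma 3 to each remaining $x$. Use $i=3D$ if its address is within $D$ of a codeword, and $i=1$ otherwise. In both cases the address of $z$ is at distance at least $D$ from every codeword, so $z\in H\cap\Gamma_{k-1}$. Each $z$ arises from at most $L$ patterns $x$, which proves (4).

For (5), discard the $x\in H\cap\Lambda_k$ that fail to be generic for one of the given points. These have measure at most $2/A^2$. For each remaining $x$, one of the given points has its address at distance at least $D$ from that of $x$. Apply Lemma 3 with $i=1$. The address of $z$ is adjacent to a word of $C^{\sigma_k}$. It is therefore not a codeword, and it is at distance more than $D$ from $C^{\sigma_{k-1}}$. Thus $z\in H\cap\Gamma_{k-1}$, and we count as before. ∎

**The training set.** Put $p=h-2$ in case (a) and $p=h-1$ in case (b). Define

$$\rho=A^{1/p},\qquad g_k=L^3\rho^{\min(k,p)},\qquad \ell=L^6\rho A.$$

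For $1\le k\le h-1$, choose the *guards of level $k$* by keeping each point of $\Gamma_k$ independently with probability $g_k/2^n$. Choose the *lures* by keeping each point of $\Lambda_k$ independently with probability $\ell/2^n$. We use $k=h-1$ and $k=h$ for the lures in case (a), and only $k=h$ in case (b). All these probabilities are less than 1. Every chosen pattern receives its target from $f$.

We use the standard sampling argument for $\varepsilon$-nets [11]. A binomial variable with mean $E$ leaves the interval $[E/2-t,\,2E+t]$ with probability at most $2e^{-t}$, and the cube has at most $2^{n^2}$ half-spaces [12]. We can therefore fix the samples so that

$$\tfrac12g\,\mu(H\cap Z)-n^3\le|H\cap S|\le2g\,\mu(H\cap Z)+n^3 \tag{6}$$

for every half-space $H$ and each of our samples $S$, drawn from its zone $Z$ with probability $g/2^n$.

A *clump* is the set of lures with a given address. Each sign that has lures has $K$ clumps. No guard has a codeword as its address, so fixing the address cuts off a clump as a cluster. Since $\mu(\Omega_k)\ge n^{-h}$, eq. (6) shows that every clump has size at least

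$$\tfrac12n^{-h}L^6\rho-n^3>2L^{11/2}\rho. \tag{7}$$

*Proof of Theorem 2.* Let $H$ be a half-space containing no guard of target $-\sigma$. For $k\ge2$ with $\sigma_k=\sigma$, eq. (6) gives

$$\mu(H\cap\Gamma_{k-1})\le2n^3/g_{k-1}. \tag{8}$$

We have $g_k\le\rho g_{k-1}$ and $g_k\le L^3A$. By (4), (6) and (8), $H$ contains at most $4n^3L\rho+4L^4+n^3$ guards of such a level $k$. Level 1 has at most $2L^3\rho+n^3$ guards altogether. Hence $H$ contains at most $L^5\rho$ guards.

Suppose in addition that $H$ contains a guard of target $\sigma$ or meets two clumps of target $\sigma$. If there are lures of this target, they lie in a zone $\Lambda_k$ with $k-1\ge p$, so that $g_{k-1}=L^3A$. By (5), (6) and (8), the number of them in $H$ is at most

$$4n^3L^4\rho+4L^6\rho/A+n^3\le L^5\rho. \tag{9}$$

In particular, guards of target $-\sigma$ exist whenever lures of target $\sigma$ do. Otherwise (9), applied to the whole cube, would contradict (7).

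Thus, as long as all guards remain in the working set, every cluster not contained in one clump has at most $2L^5\rho$ patterns. By (7), this is less than the size of any clump.

In case (a) both signs have clumps, so a greedy procedure removes exactly one clump, whichever sign it chooses. In case (b) the size rule must also remove exactly one clump. By induction this describes each of the first $K$ steps, and both classes are present before each of them. So at least $K\ge A^{1-o(1)}$ units are built.

Finally, (6) and (7) give $\rho A\le M\le L^7\rho A$, that is, $M=A^{1+1/p+o(1)}$. Hence $n=O(\log M)$ and $K\ge M^{p/(p+1)-o(1)}$, which proves both statements. ∎

The gap in this proof is a factor $\sqrt L$. Theorem 2 therefore remains true if the clusters found are only within a factor $n^{O(1)}$ of the largest.

## 4 Complete functions and generalization

**Mirror symmetry function.** Two sequential units realize this function [1], and hence every part of it. By (1), the density rule builds at most $1+4\ln M\le1+3n$ units on any such part. The same bound holds for every training set realized by two units.

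**A function with three hidden units.** The training sets of Section 3 omit most of the cube. We now show that giving the complete function does not prevent an exponential loss. Let $x\in\{0,1\}^m$ and $y\in\{0,1\}^{6k}$, where now $m=250k$, so that $n=256k$. Writing $|x|$ for the number of ones, define

$$F(x,y)=+1\quad\Longleftrightarrow\quad |x|\le2m/5\ \ \text{or}\ \ |y|=k. \tag{10}$$

It is realized by the unit $|x|\le2m/5$ of sign $+$, followed by the units $|y|>k$ and $|y|<k$ of sign $-$.

**Theorem 3. For large $k$, on the complete truth table of $F$, both the density rule and the size rule build at least $\frac18(3/2)^k\ge2^{n/500}$ units.**

We first describe the half-spaces on which $F$ is negative.

**Lemma 5.** *Let $H$ contain no positive pattern of $F$. There are sets $X_H$ and $Y_H$ such that every $(x,y)\in H$ has $x\in X_H$ or $y\in Y_H$. They occupy fractions at most $2^{-7k}$ and $(2/3)^k$ of their respective cubes. Moreover, $Y_H$ contains at most one point with $|y|=k\pm1$.*

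*Proof.* Write $H=\{\phi(x)+\psi(y)\ge0\}$, with $\phi$ linear and $\psi$ affine. Let $\phi^*$ and $\psi^*$ be their maxima. Let $\phi_0$ be the maximum of $\phi$ on $|x|\le2m/5$, and $\psi_0$ the maximum of $\psi$ on $|y|=k$. By hypothesis,

$$\phi^*+\psi_0<0,\qquad \phi_0+\psi^*<0. \tag{11}$$

Put $a=\phi^*-\phi_0$ and $b=\psi^*-\psi_0$, and define

$$X_H=\{x:\phi^*-\phi(x)<2a/3\},\qquad Y_H=\{y:\psi^*-\psi(y)<b/3\}.$$

If $x\notin X_H$ and $y\notin Y_H$, then by (11)

$$\phi(x)+\psi(y)\le\tfrac13(\phi^*+\psi_0)+\tfrac23(\phi_0+\psi^*)<0.$$

This proves the first assertion. If $a=0$ or $b=0$ the corresponding set is empty, so in estimating each set we may assume its parameter is positive.

For $X_H$, let $c_j$ be the positive parts of the weights of $\phi$, and let $\theta>0$ be the $(2m/5)$-th largest of them. Then $a$ is the sum of the $3m/5$ smallest, so $a\le3m\theta/5$. We have

$$\phi^*-\phi(x)\ge\sum_j\min(c_j,\theta)(1-x_j).$$

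For uniform $x$ the right side has mean $a/2+m\theta/5\ge2a/3+m\theta/10$. Its terms are independent and lie in $[0,\theta]$. Hoeffding's inequality bounds the measure of $X_H$ by $e^{-m/50}\le2^{-7k}$.

For $Y_H$, let $y^*$ maximize $\psi$, and put $d=\bigl||y^*|-k\bigr|\ge1$. Flipping a bit of $y^*$ lowers $\psi$ by the absolute value of its weight, which we call its cost. Let $J$ be the set of bits whose flip moves $|y^*|$ towards $k$. Then $|J|\ge d+k$. If the costs in $J$ are $c_1\le c_2\le\cdots$, then $b=c_1+\dots+c_d$ and $c_d>0$.

Put $v_j=\min(c_j/c_d,1)$, so that $\sum_{j\in J}v_j\ge b/c_d+k$. Let $z_j$ indicate that a uniform $y$ differs from $y^*$ in bit $j$. Membership in $Y_H$ implies $\sum_J v_jz_j<b/(3c_d)$. By Jensen's inequality,

$$\mathbb E\,(8/27)^{v_jz_j}\le(35/54)^{v_j}\le(2/3)^{v_j}.$$

Markov's inequality now bounds the measure of $Y_H$ by $(3/2)^{b/c_d}(2/3)^{b/c_d+k}=(2/3)^k$.

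Finally, let $y\in Y_H$ have $|y|=k\pm1$. It differs from $y^*$ in at least $d-1$ bits of $J$. Since any $d$ of them cost at least $b$, it differs in exactly $d-1$ bits of $J$, and consequently in no bit outside $J$. If $d=1$, then $y=y^*$. If $d\ge2$, every choice other than the first $d-1$ bits costs at least $b-c_{d-1}\ge b/2$. So $y$ is unique. ∎

*Proof of Theorem 3.* Suppose that the first $t<\frac18(3/2)^k$ steps have removed only negative clusters. All positive patterns are still present, so Lemma 5 applies to every half-space used.

Let $X'$ be the union of their sets $X_H$ with the ball $|x|\le2m/5$, and let $Y'$ be the union of their sets $Y_H$. The ball also has measure at most $e^{-m/50}$. Hence $X'$ has measure at most $(t+1)2^{-7k}\le2^{-6k}$. The set $Y'$ has measure at most $1/8$, and at most $t$ of its points have $|y|=k\pm1$. Every pattern with $x\notin X'$, $y\notin Y'$ and $|y|\ne k$ is negative and is still in the working set.

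At least $2^n/3$ of these patterns have $|y|\ge3k$. Choose $k+1$ bits of $y$ at random, require them to be ones, and require $|x|>2m/5$. This defines a half-space with no positive pattern. It contains each of the patterns just counted with probability at least $\prod_{i=0}^k\frac{3k-i}{6k-i}\ge3^{-k-1}$. Therefore

$$M^-/N^-\ge M^-/2^n\ge3^{-k-2}. \tag{12}$$

Now take a positive cluster. After a small perturbation, its half-space has nonzero weights on all bits of $y$. Every $y$ but one then has a neighbour $y'$ of greater weighted sum. Suppose that $(x,y)$ belongs to the cluster, with $x\notin X'$ and $y$ not the exceptional point. Then $|y|=k$, and the negative pattern $(x,y')$ lies in the same half-space. It must already have been removed, so $y'\in Y'$.

Thus each $x\notin X'$ occurs with at most $1+6kt$ values of $y$. The patterns with $x\in X'$ number at most $2^m$. Since $N^+\ge2^m\binom{6k}{k}\ge2^m6^k$, we obtain

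$$M^+/2^n\le M^+/N^+\le(2+6kt)\,6^{-k}=O(k\,4^{-k}). \tag{13}$$

For large $k$ this is smaller than the bound in (12). Both classes remain, and both rules remove another negative cluster. The theorem follows by induction. ∎

The constant in this exponent is far from the upper bound $2^{n/2+o(n)}$ given by (1). We have not determined the exact exponent for complete functions.

**Generalization.** Let $M$ examples be drawn independently from any distribution on the cube and labelled by a sequential network with $h\ge2$ units. Let $T$ be the bound (1). At most $2^{(n^2+1)T+2}$ functions have sequential networks with at most $T$ units. A fixed function with error greater than $\varepsilon$ agrees with all the examples with probability at most $e^{-\varepsilon M}$. By the union bound, as in Occam's razor [13], with probability at least $1-\eta$ the network built by the density rule has error

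$$O\!\left(hn^3M^{-1/(h-1)}\ln M+M^{-1}\ln(1/\eta)\right).$$

For fixed $h$, a number of examples polynomial in $n$, $1/\varepsilon$ and $\ln(1/\eta)$ therefore suffices to reach error $\varepsilon$ under every distribution. This bound does not address the cost of finding the clusters.

In summary, for fixed $h\ge3$ and $n=O(\log M)$, the maximum cluster size strategy builds $M^{1-1/(h-1)+o(1)}$ hidden units in the worst case. The density rule has the best exponent of all greedy procedures, and the size rule has a strictly worse one. On complete functions, the density rule stays linear in $n$ when two sequential units suffice, and it can be exponential when three are needed.
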